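# Exact Pareto Optimality in Public Decision Making with a Fixed Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In public decision making, players with non-negative additive utilities choose one alternative on each of several issues. Dividing indivisible goods is a special case. We show that, for every fixed number $n$ of players and every fixed $\varepsilon>0$, a polynomial time algorithm turns *any* attainable vector of utility targets into an *exactly* Pareto optimal outcome that meets every target up to a factor $1-\varepsilon$. This covers round robin shares, the best attainable maximin share guarantee, and the Nash welfare. Behind the algorithm is a structural theorem: such an outcome can be chosen to remain Pareto optimal when lotteries are allowed on all but $(n/\varepsilon)^{O(n)}$ issues, whatever the numbers of issues and alternatives. Unless $\mathcal P=\mathcal{NP}$, neither the loss of $\varepsilon$ nor the bound on $n$ can be dropped. For private goods, it is $\mathcal{NP}$-hard to combine Pareto optimality with full round robin shares for two players, or with any fixed fraction above $3/4$ of these shares for arbitrarily many players. This confirms a conjecture of Conitzer, Freeman, and Shah.

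## 1 Introduction

Many fairness notions promise each player a certain amount of utility, called her *share*. Shares never conflict with Pareto optimality (PO), because a Pareto improvement cannot push anyone below her share. This argument gives no efficient algorithm, however, since even recognizing a Pareto optimal allocation is co$\mathcal{NP}$-complete [7].

Polynomial time algorithms therefore usually obtain PO by maximizing a weighted sum of utilities. Such outcomes can miss the fair part of the Pareto frontier altogether. Suppose that two siblings inherit a car, a piano, and a painting. Each considers the car as valuable as the other two items together. One slightly prefers the piano, and the other slightly prefers the painting. The natural division gives the car to one sibling and both remaining items to the other. This division is Pareto optimal, but no choice of weights produces it.

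Conitzer, Freeman, and Shah [6] met this obstacle when they introduced *public decision making*, in which one decision may benefit several players. They proved that shares and PO are $\mathcal{NP}$-hard to achieve together in that model. For private goods, they achieved their weakest share with weights, showed that weights cannot deliver the *round robin share* (RRS), and conjectured that finding an RRS and PO allocation is $\mathcal{NP}$-hard.

Their work raises a broader question. Can an efficient algorithm reach the parts of the Pareto frontier that weights miss? We show that when the number of players is fixed, it can get arbitrarily close to every part.

### 1.1 Our Results

Call a vector $\tau$ of utility targets *attainable* if some outcome gives each player $i$ at least $\tau_i$. For fixed $n$ and $\varepsilon$ and non-negative additive utilities, we compute in polynomial time a Pareto optimal outcome that gives each player at least $(1-\varepsilon)\tau_i$ whenever $\tau$ is attainable (Theorem 7). Utilities are written in binary, and the numbers of issues and alternatives are unrestricted.

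The reason is that indivisibility needs to be enforced on only a few issues. We show that some outcome with this guarantee stays Pareto optimal even if all but $(n/\varepsilon)^{O(n)}$ issues may be decided by lottery (Theorem 1). On all of those remaining issues, it maximizes one weighted sum of utilities. A zero-error randomized algorithm finds it, and for private goods the degree of its polynomial running time depends on neither $n$ nor $\varepsilon$.

The algorithm adds divisible *copies* of a small random sample of the issues. Deleting copies from an optimal solution leaves an optimal solution, so a sampled issue can be rounded with no loss of efficiency at all. Whenever the optimum splits an issue outside the sample, we declare that issue indivisible and solve again. A counting argument shows that, with probability bounded away from zero, this stops after a number of rounds that depends only on $n$ and $\varepsilon$.

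We complement the algorithm with two hardness results for private goods (Theorems 9 and 10). Each proves the conjecture of [6]. Table 1 gives an overview.

| | Players | Fraction of targets | PO | Complexity |
|---|---|---|---|---|
| Dynamic programming [1] | fixed | $1$ | exact | pseudo-polynomial |
| Approximation schemes [15, 17] | fixed | $1-\varepsilon$ | approximate | polynomial |
| Theorem 7 | fixed | $1-\varepsilon$ | exact | polynomial |
| Theorem 9 | $2$ | $1$ | exact | $\mathcal{NP}$-hard |
| Theorem 10 | unbounded | above $3/4$ | exact | $\mathcal{NP}$-hard |

*Table 1: Meeting attainable targets together with Pareto optimality, for fixed $\varepsilon>0$.*

### 1.2 Related Work

The closest result is due to Kulkarni, Mehta, and Taki [15]. For a fixed number of players, they approximate the best maximin share guarantee together with *approximate* Pareto optimality, in a model that also allows chores. For goods, we make their efficiency guarantee exact. Aziz et al. [1] obtain exact PO and individual rationality for a fixed number of players in pseudo-polynomial time.

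For private goods, PO can be combined with envy-freeness up to one good in pseudo-polynomial time [3], and in polynomial time for fixed $n$ [11]. It can be combined with proportionality up to one good in polynomial time [2]. These axioms are compatible with weighted welfare maximization, unlike general targets. For public decisions, Kahana [14] recently proved that RRS, proportionality up to one issue, and PO can always be satisfied together, using an exponential time algorithm. Dong [9] proved a hardness result for fairness with PO in committee elections.

In multiobjective optimization, Papadimitriou and Yannakakis [17] compute small sets that approximate the whole Pareto frontier, but the members of these sets may be dominated. Later work makes the approximation exact in one objective [4, 13], which also does not ensure PO. De Loera, Hemmecke, and Köppe [8] compute exact Pareto optima of integer programs when the number of variables is fixed as well.

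Some of our ingredients are classical. Lemma 3 is a form of the Shapley–Folkman lemma [19]. The fact that adding enough copies of its convex hull makes a set convex goes back to Schneider [18]. Exposing one random sample in two different orders is in the spirit of Clarkson [5] and Gärtner and Welzl [12]. The gadget in Theorem 10 adapts one of Lenstra, Shmoys, and Tardos [16].

## 2 Model

We use the model of [6], and write $[r]=\{1,\dots,r\}$.

**Public decision making.** There are players $N=[n]$, with $n\ge2$, and issues $T=[m]$. Issue $t$ has an explicitly listed set $A^t$ of at most $k$ alternatives, where $k\ge2$. Player $i$ has a rational utility $u_i^t(a)$ for each $a\in A^t$. Utilities are non-negative unless stated otherwise. An *outcome* $c$ selects some $c_t\in A^t$ for every $t$, and $u_i(c)=\sum_t u_i^t(c_t)$.

**Private goods division.** Here each issue is a good, and its $n$ alternatives are the possible recipients. Only the recipient derives utility from the good.

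**Lotteries.** A *lottery* $z$ specifies a probability distribution $(z_{t,a})_{a\in A^t}$ for each issue, and $u_i(z)=\sum_{t,a}z_{t,a}u_i^t(a)$. We identify outcomes with $0/1$ lotteries.

### 2.1 Efficiency and Fairness

**Efficiency.** A lottery *Pareto dominates* an outcome if it is at least as good for all players and better for one. For $E\subseteq T$, an outcome is *$E$-PO* if it is not Pareto dominated by any lottery that is deterministic on the issues of $E$.

Thus $T$-PO is ordinary Pareto optimality, $\emptyset$-PO is fractional Pareto optimality, and $E$-PO implies PO for every $E$. A Pareto optimal point of a polytope maximizes a linear function with positive coefficients. Hence an $E$-PO outcome maximizes a common weighted welfare on all issues outside $E$.

**Fairness.** Let $u^t_{max}(i)=\max_a u_i^t(a)$. Let $u^{(r)}_{max}(i)$ be the $r$-th largest of these $m$ numbers, or $0$ if $r>m$. Define
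$$\mathrm{Prop}_i=\frac1n\sum_t u^t_{max}(i),\qquad \mathrm{RRS}_i=\sum_{j\ge1}u^{(jn)}_{max}(i).$$
The *maximin share* $\mathrm{MMS}_i$ is the largest $\mu$ such that $T$ can be partitioned into $n$ bundles, on each of which the numbers $u^t_{max}(i)$ sum to at least $\mu$.

An outcome is $\alpha$-RRS or $\alpha$-MMS if everyone receives at least $\alpha$ times the corresponding share. It is $\alpha$-Prop1 if each player $i$ could reach $\alpha\cdot\mathrm{Prop}_i$ by changing a single decision. The round robin shares are always attainable [6].

### 2.2 Example

We return to the siblings. For small $x>0$, let their utilities for goods $g_1,g_2,g_3$ be $(1+x,\,2,\,1-x)$ and $(1-x,\,2,\,1+x)$. Both maximin shares equal $2$. Every weighted welfare maximizer gives player 1 a prefix of the goods, so some player receives at most $1+x$.

The allocation $(\{g_2\},\{g_1,g_3\})$ has utilities $(2,2)$. It is not $\emptyset$-PO, because splitting $g_2$ allows $(2+x,2+x)$. It is $\{g_2\}$-PO, because whoever misses $g_2$ needs all of $g_1$ and $g_3$ to reach $2$. The indivisibility of one good therefore certifies its efficiency.

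## 3 Approximate Targets with Exact Efficiency

Our main theorem says that a certificate of this kind can be found near every attainable target.

**Theorem 1.** *There is a function $K=(n/\varepsilon)^{O(n)}$ and a randomized algorithm with the following property. Given a problem with non-negative utilities, rational targets $\tau\ge0$, and a rational $\varepsilon\in(0,1)$, it returns a set $E$ of at most $K$ issues and an $E$-PO outcome $c$. If $\tau$ is attainable, then $u_i(c)\ge(1-\varepsilon)\tau_i$ for all $i$. The output is always correct, and the expected running time is $k^K$ times a fixed polynomial in the input size.*

We derive this from an additive version, which also allows negative utilities.

**Theorem 2.** *There is a function $K'=(n/\eta)^{O(n)}$ and a randomized algorithm with the following property. It is given a problem with utilities of any sign, rational targets $\tau$, a set $H\subseteq T$, and a rational $\eta\in(0,1)$. It returns a set $E$ of at most $|H|+K'$ issues and an $E$-PO outcome $c$. If $\tau$ is attainable, then for all $i$,*
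$$u_i(c)\ge\tau_i-\eta s_i,\qquad\text{where } s_i=\sum_{t\notin H}\Big(\max_a u_i^t(a)-\min_a u_i^t(a)\Big).$$
*The output is always correct, and the expected running time is $k^{|H|+K'}$ times a fixed polynomial in the input size.*

The proof requires a normalization and four lemmas.

### 3.1 Normalization

Scale the utilities to integers and shift them so that $\min_a u_i^t(a)=0$ for all $i$ and $t$. Transform the targets in the same way and round them up to integers, which preserves attainability. Set
$$\delta=\frac\eta7,\qquad \sigma_i=\max\{s_i,1\},\qquad b_i=\frac{\tau_i}{\sigma_i},\qquad \kappa=\frac{\delta}{1+\sum_{i,t}u^t_{max}(i)}.$$
Give each alternative a *score vector* $v^t(a)\in\mathbb Q^n$, defined by
$$v_i^t(a)=\frac{u_i^t(a)}{\sigma_i}+\kappa\sum_{j\in N}u_j^t(a)+\xi_i^t(a).$$
For Theorem 2 we take $\xi=0$. Section 4 uses other rational perturbations $\xi_i^t(a)\in[0,\kappa/(2m)]$, and the four lemmas hold for all such choices.

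Extend $v$ linearly by $v(z)=\sum_{t,a}z_{t,a}v^t(a)$. For $R\subseteq T$, let $d(R)=\sum_{t\in R}\max_a\|v^t(a)\|_\infty$. The scores have three properties.

- **(V1)** $d(T\setminus H)\le n+\delta\le2n$.
- **(V2)** $0\le v_i(c)-u_i(c)/\sigma_i\le\delta$ for every outcome $c$ and player $i$.
- **(V3)** If an outcome $c'$ Pareto dominates $c$, then $v_i(c')>v_i(c)$ for *every* $i$. When $\xi=0$, the same holds if $c'$ is a lottery.

The first two follow by summing the definition over the issues. For (V3), the middle term of the score strictly increases in every coordinate. If $c'$ is an outcome, that term increases by at least $\kappa$, while the total perturbation changes by at most $\kappa/2$.

### 3.2 Copying Issues

For $R\subseteq F\subseteq T$, let $\mathcal P(R,F)$ consist of the non-negative vectors $z=(z_{t,a})$ such that

- $\sum_a z_{t,a}=n$ for $t\in R$, and $\sum_a z_{t,a}=1$ for $t\notin R$;
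- each issue outside $F$ has all its weight on a single alternative.

We call these vectors *plans*. The issues in $F$ are divisible, and those in $R$ appear in $n$ copies. In particular, $\mathcal P(\emptyset,T\setminus E)$ is the set of lotteries that are deterministic on $E$. A plan *splits* an issue if it puts positive weight on at least two of its alternatives.

For a reference point $y\in\mathbb R^n$, let
$$\varphi_y(z)=\min_{i\in N}\big(v_i(z)-y_i\big).$$
Fix an order of the pairs $(t,a)$. Let $\mathrm{opt}(y;R,F)$ be the plan in $\mathcal P(R,F)$ whose *key* $(\varphi_y(z),z)$ is lexicographically largest. It exists by compactness, and it is unique.

**Lemma 3.** *Let $z=\mathrm{opt}(y;R,F)$, and let $n_t$ be the number of alternatives of issue $t$ with positive weight in $z$. Then $\sum_t(n_t-1)\le n-1$. In particular, $z$ splits at most $n-1$ issues, and each issue in $R$ has an alternative of weight at least $1$.*

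*Proof.* On each issue, fix a base alternative of positive weight. Every other alternative of positive weight defines a direction that moves weight to it from the base. These $\sum_t(n_t-1)$ directions are linearly independent.

Suppose there are at least $n$ of them. Their images under $v$, together with the all-ones vector $\mathbf 1$, are then linearly dependent. So some combination $e\ne0$ of the directions satisfies $v(e)=\theta\mathbf 1$ for a real $\theta$. For small $s>0$, both $z+se$ and $z-se$ belong to $\mathcal P(R,F)$. Their keys differ from that of $z$ by $\pm s(\theta,e)\ne0$, so one of them is larger. This is a contradiction.

Finally, an issue in $R$ spreads weight $n$ over at most $n$ alternatives. ∎

Next, we show that deleting copies preserves optimality and only moves the reference point.

**Lemma 4.** *Let $z=\mathrm{opt}(y;R,F)$ and $S\subseteq R$. Let $w$ satisfy $0\le w\le z$, with total weight $n-1$ on each issue of $S$ and no weight elsewhere. Then*
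$$z-w=\mathrm{opt}\big(y-v(w);\,R\setminus S,\,F\big).$$

*Proof.* The vector $z-w$ belongs to $\mathcal P(R\setminus S,F)$. For every $z'$ in that set, $z'+w$ belongs to $\mathcal P(R,F)$, because $S\subseteq F$. Moreover,
$$\big(\varphi_y(z'+w),\,z'+w\big)=\big(\varphi_{y-v(w)}(z'),\,z'\big)+(0,w).$$
Adding a fixed vector preserves the lexicographic order. So a plan that beats $z-w$ would give a plan that beats $z$. ∎

### 3.3 The Algorithm

Define
$$\gamma=\frac{\delta}{8n^2},\qquad q=\frac{\gamma}{4n},\qquad D=\left\lceil\frac{n+2}{q^{\,n-1}}\right\rceil.$$
Let $M$ be the product of the denominators of $\delta$ and of all score entries. For $r\in\{1,2\}$, let
$$Q_r=\{\,b+x:\ Mx\in\mathbb Z^n,\ \|x\|_\infty\le r\delta\,\}.$$
Since $|Q_r|=(2r\delta M+1)^n$, we have $|Q_1|\ge2^{-n}|Q_2|$.

> **Algorithm 1 (one trial)**
>
> 1. Put each issue of $T\setminus H$ into $R$ independently with probability $\gamma-q$. Independently, draw $y$ uniformly from $Q_2$.
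> 2. If $d(R)>\delta/n$, fail.
> 3. Set $E\leftarrow H$.
> 4. Repeat $D$ times:
>    - Compute $z=\mathrm{opt}(y;R,T\setminus E)$. Let $I$ be the set of issues outside $R$ that $z$ splits.
>    - If $I=\emptyset$, choose for every $t$ an alternative $c_t$ with $z_{t,c_t}\ge1$, and return $(c,E)$.
>    - Otherwise, set $E\leftarrow E\cup I$.
> 5. Fail.

The set $E$ stays disjoint from $R$, so each call to $\mathrm{opt}$ is well defined. By Lemma 3, the alternatives $c_t$ exist and $|E|\le|H|+(n-1)D$. We first check that every successful trial is correct.

**Lemma 5.** *If Algorithm 1 returns $(c,E)$, then*

1. *no lottery that is deterministic on $E$ has a higher score than $c$ in every coordinate;*
2. *$\varphi_b(c)\ge\varphi_b(c')-6\delta$ for every outcome $c'$.*

*Proof.* Let $z$ be the last plan computed, and let $w=z-c$. Since $I=\emptyset$, Lemma 4 applies with $S=R$ and gives
$$c=\mathrm{opt}\big(y-v(w);\,\emptyset,\,T\setminus E\big).$$
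A lottery with a higher score in every coordinate would have a larger key. This proves the first claim.

For the second claim, note that $\|v(z)-v(c)\|_\infty\le(n-1)d(R)\le\delta$. Multiplying the weights of $c'$ by $n$ on $R$ gives a plan $z'\in\mathcal P(R,T\setminus E)$ with $\|v(z')-v(c')\|_\infty\le\delta$. Hence
$$\varphi_y(c)\ge\varphi_y(z)-\delta\ge\varphi_y(z')-\delta\ge\varphi_y(c')-2\delta.$$
The functions $\varphi_y$ and $\varphi_b$ differ by at most $2\delta$, and the claim follows. ∎

The main step is to show that a trial often succeeds. This is not immediate, because the plans that the algorithm computes depend on $R$ and might systematically split issues outside it.

**Lemma 6.** *Algorithm 1 succeeds with probability at least $2^{-n-2}$.*

*Proof.* For the analysis, we draw a second set $S$ together with $R$. Each issue of $T\setminus H$ independently joins $R$ with probability $\gamma-q$, joins $S$ with probability $q$, and otherwise joins neither. Let $U=R\cup S$. The point $y$ is independent of both sets.

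Call $(R,S,y)$ *calm* if $d(U)\le\delta/n$ and $\mathrm{opt}(y;R,U)$ splits no issue of $S$. In this optimization problem, the issues of $S$ are divisible but are not copied. We show that calm triples are common, and that they rarely come from a failed trial.

**Calm triples are common.** For $x\in Q_1$, call $(R,S,x)$ *promising* if $d(U)\le\delta/n$ and $\mathrm{opt}(x;U,U)$ splits no issue of $S$. Here the issues of $S$ are copied too, so $R$ and $S$ play the same role.

Fix $x$. By (V1), $\mathbb E[d(U)]\le2n\gamma=\delta/(4n)$. Markov's inequality gives $\Pr[d(U)>\delta/n]\le1/4$. Now condition on $U$. This determines $\mathrm{opt}(x;U,U)$, which splits at most $n-1$ issues. Each of them lies in $S$ with probability $q/\gamma=1/(4n)$. By a union bound, $(R,S,x)$ is promising with probability at least $1/2$.

Next, fix $R$ and $S$. We map the promising points of $Q_1$ injectively to calm points of $Q_2$. Let $x$ be promising. The plan $z=\mathrm{opt}(x;U,U)$ puts weight $n$ on a single alternative $a_t$ of each issue $t\in S$. Let $w$ put weight $n-1$ on each of these alternatives, and define
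$$y=x-v(w)=x-(n-1)\sum_{t\in S}v^t(a_t).$$
We have $Mv(w)\in\mathbb Z^n$ and $\|v(w)\|_\infty\le\delta$, so $y\in Q_2$. By Lemma 4, $\mathrm{opt}(y;R,U)=z-w$. This plan splits no issue of $S$, so $(R,S,y)$ is calm.

The alternatives $a_t$ can be read off from $\mathrm{opt}(y;R,U)$. Thus $y$ determines $w$, and hence $x$, so the map is injective. Averaging over $R$ and $S$ gives
$$\Pr[\text{calm}]\ \ge\ \frac12\cdot\frac{|Q_1|}{|Q_2|}\ \ge\ 2^{-n-1}.\tag{1}$$

**Failed trials are rarely calm.** This time, condition on a pair $(R,y)$ for which the trial fails. If it fails in Step 2, no choice of $S$ is calm. Otherwise, it produces plans $z^j=\mathrm{opt}(y;R,T\setminus E_j)$ and non-empty sets $I_j$, for $j\in[D]$. These sets are determined by $(R,y)$. They are pairwise disjoint, avoid $H\cup R$, and have at most $n-1$ elements each.

We claim that if $(R,S,y)$ is calm, then no $I_j$ is contained in $S$. Suppose that $I_j\subseteq S$, and let $z^*=\mathrm{opt}(y;R,U)$. The plan $z^j$ splits only issues of $R\cup I_j$, so it belongs to $\mathcal P(R,U)$. By calmness, $z^*$ splits only issues of $R$, so it belongs to $\mathcal P(R,T\setminus E_j)$. Each plan is thus feasible in the problem that the other one solves. Their keys are therefore equal, and $z^j=z^*$. But $z^j$ splits the issues of $I_j$, whereas $z^*$ does not. This proves the claim.

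Given $(R,y)$, each issue outside $H\cup R$ lies in $S$ independently with probability at least $q$. As the sets $I_j$ are disjoint,
$$\Pr[\text{calm and the trial fails}]\ \le\ (1-q^{\,n-1})^D\ \le\ e^{-n-2}\ \le\ 2^{-n-2}.\tag{2}$$
Subtracting (2) from (1) proves the lemma. ∎

*Proof of Theorem 2.* Take $\xi=0$, and repeat Algorithm 1 until it returns some $(c,E)$. By Lemma 5(1) and (V3), the outcome $c$ is $E$-PO.

If $c'$ attains $\tau$, then $\varphi_b(c')\ge0$ by (V2). Lemma 5(2) and (V2) give
$$u_i(c)\ge\tau_i-7\delta\sigma_i=\tau_i-\eta\sigma_i.$$
This is the required bound when $s_i\ge1$. Otherwise $s_i=0$, and $u_i(c)\ge\tau_i$ follows because both numbers are integers and $\eta<1$.

To compute $\mathrm{opt}(y;R,T\setminus E)$, try each of the at most $k^{|E|}$ choices on $E$. For each, solve a linear program with a lexicographic objective, which takes polynomial time. By Lemma 6, the expected number of calls to $\mathrm{opt}$ is at most $2^{n+2}D$. Since $D=(n/\eta)^{O(n)}$ and $k\ge2$, the stated bounds follow. ∎

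It remains to turn the additive error into a multiplicative one. The difficulty is a player whose target is tiny compared with $s_i$. We show that her target can be raised at little cost to the others.

*Proof of Theorem 1.* Let $L=\lceil2n^2/\varepsilon\rceil$. Each player $i$ ranks the issues by $u^t_{max}(i)$. Let $H$ consist of the issues that some player ranks among her top $L$, so that $|H|\le nL$. Define $s_i$ as in Theorem 2, and let $\tau_i^+=\max\{\tau_i,s_i/L\}$. We claim that if $\tau$ is attainable, then so is $(1-\varepsilon/2)\tau^+$.

Let player $i$ partition the issues into $L$ bundles according to their rank modulo $L$. Choosing her favorite alternatives on any one bundle gives her at least
$$\sum_{j\ge1}u^{(jL)}_{max}(i)\ \ge\ \frac1L\sum_{r>L}u^{(r)}_{max}(i)\ \ge\ \frac{s_i}{L}.$$

Start from an outcome that attains $\tau$, and process the players one at a time. At player $i$'s turn, consider each of her bundles. Over all players with positive current utility, add up the fraction of that utility which comes from the bundle. These $L$ sums total at most $n$, so one of them is at most $n/L$. Switch that bundle to $i$'s favorite alternatives.

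Player $i$ now has at least $s_i/L$, and everyone keeps at least a $1-n/L$ fraction of her utility. After all $n$ turns, each player $i$ has at least
$$(1-n/L)^n\,\tau_i^+\ge(1-\varepsilon/2)\,\tau_i^+,$$
which proves the claim.

Now apply Theorem 2 with the set $H$, the targets $(1-\varepsilon/2)\tau^+$, and $\eta=\varepsilon/(2L)$. If $\tau$ is attainable, the resulting outcome satisfies
$$u_i(c)\ \ge\ \Big(1-\frac\varepsilon2\Big)\tau_i^+-\frac\varepsilon2\cdot\frac{s_i}{L}\ \ge\ (1-\varepsilon)\tau_i^+\ \ge\ (1-\varepsilon)\tau_i.$$
Finally, $|H|+(n/\eta)^{O(n)}=(n/\varepsilon)^{O(n)}$. ∎

## 4 Computational Complexity

For fixed $n$ and $\varepsilon$, the algorithm of Theorem 1 runs in expected polynomial time. Its certificates are short enough to be enumerated, which lets us remove the randomness.

**Theorem 7.** *Fix $n$ and $\varepsilon\in(0,1)$. There is a deterministic polynomial time algorithm that, given a problem with non-negative utilities and rational targets $\tau\ge0$, returns a Pareto optimal outcome $c$. If $\tau$ is attainable, then $u_i(c)\ge(1-\varepsilon)\tau_i$ for all $i$.*

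*Proof.* We may assume that $\varepsilon$ is rational. Choose $H$, $\eta$, and the raised targets as in the proof of Theorem 1, and normalize as in Section 3.1.

We first choose $\xi$ so that any $n$ or fewer differences $v^t(a)-v^t(a')$, with $a\ne a'$ and taken from distinct issues, are linearly independent. Fix the score vectors one at a time. To maintain the property, the next vector $v^t(a)$ must avoid certain sets $v^t(a')+V$. Here $a'$ has already been processed, and $V$ is spanned by at most $n-1$ differences from other issues. These are at most $J=(mk^2+1)^n$ proper affine subspaces.

Take a regular grid in $[0,\kappa/(2m)]^n$ with $J+1$ points per side. Each subspace rules out at most $(J+1)^{n-1}$ of its $(J+1)^n$ points. So a suitable $\xi^t(a)$ exists in the grid, and can be found in polynomial time.

By Lemma 6, some pair $(c^*,E^*)$ satisfies both conclusions of Lemma 5, with $|E^*|$ at most the constant $K_0=nL+(n-1)D$. We now build a polynomial-size list that contains $c^*$.

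The scores of the lotteries that agree with $c^*$ on $E^*$ form a convex set. By Lemma 5(1), this set misses the open orthant $v(c^*)+\mathbb R^n_{>0}$. Separating the two sets gives a vector $\lambda\ne0$ such that $c^*_t$ maximizes $\lambda\cdot v^t(a)$ for every $t\notin E^*$. At most $n-1$ issues have more than one maximizer, since otherwise $n$ independent vectors would be orthogonal to $\lambda$.

The sets of maximizers depend only on the signs of the numbers $\lambda\cdot(v^t(a)-v^t(a'))$. The possible sign patterns are the faces of an arrangement of at most $mk^2$ hyperplanes in $\mathbb R^n$. For fixed $n$, they can be listed in polynomial time [10]. For each pattern, take one maximizing outcome, and list all outcomes that differ from it on at most $K_0+n-1$ issues. The list contains $c^*$.

For every listed outcome and every set $E$ of at most $K_0$ issues, test conclusion (1) of Lemma 5. Each test requires at most $k^{K_0}$ linear programs. Among the outcomes that pass a test, return an outcome $c$ that maximizes $\varphi_b$. It is Pareto optimal by (V3). Since $\varphi_b(c)\ge\varphi_b(c^*)$, it also satisfies conclusion (2). The utility guarantee now follows as in the proofs of Theorems 2 and 1. ∎

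**Corollary 8.** *Fix $n$ and $\varepsilon\in(0,1)$. For public decision making with non-negative utilities, each of the following can be computed in polynomial time:*

1. *a list of Pareto optimal outcomes such that, for every outcome $c'$, some listed $c$ has $u_i(c)\ge(1-\varepsilon)u_i(c')$ for all $i$;*
2. *a Pareto optimal outcome whose Nash welfare $\prod_i u_i(c)$ is at least $1-\varepsilon$ times the maximum;*
3. *a Pareto optimal outcome that is $(1-\varepsilon)\alpha$-MMS for every $\alpha$ for which an $\alpha$-MMS outcome exists;*
4. *a Pareto optimal outcome that is both $(1-\varepsilon)$-RRS and $(1-\varepsilon)$-Prop1.*

*Proof.* It suffices to obtain each guarantee with $O(n\varepsilon)$ in place of $\varepsilon$.

For (1), scale the utilities to integers. Apply Theorem 7 to every vector $\tau$ in which each $\tau_i$ is either $0$ or a power of $1+\varepsilon$ between $1$ and $n\cdot\mathrm{Prop}_i$. There are polynomially many such vectors. For every $c'$, one of them satisfies $\tau_i\le u_i(c')\le(1+\varepsilon)\tau_i$ for all $i$.

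For (2), select the listed outcome with the largest Nash welfare. For (3), use Woeginger's approximation scheme [20] to compute numbers $\mu_i$ with $(1-\varepsilon)\mathrm{MMS}_i\le\mu_i\le\mathrm{MMS}_i$. Then select the listed outcome that maximizes the smallest ratio $u_i(c)/\mu_i$ among players with $\mu_i>0$.

For (4), we use the targets of Kahana [14, Definition 6 and the proof of Theorem 1]. They are attainable, can be computed in polynomial time, and satisfy $\tau_i\ge\mathrm{RRS}_i$. In addition, for each $i$ there is an $h\in[m]$ with
$$(h-1)\tau_i+\sum_{r\le h}u^{(r)}_{max}(i)\ \ge\ h\cdot\mathrm{Prop}_i.$$
Apply Theorem 7 to these targets. Following [14], switch one of player $i$'s top $h$ issues to her favorite alternative. On average over the $h$ choices, her utility becomes at least
$$\frac1h\Big((h-1)u_i(c)+\sum_{r\le h}u^{(r)}_{max}(i)\Big)\ \ge\ (1-\varepsilon)\mathrm{Prop}_i.\qquad∎$$

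We now show that both restrictions in Theorem 7 are needed, even for private goods with round robin shares as targets. The required allocations always exist, so hardness refers to the problem of finding one.

**Theorem 9.** *For private goods division with two players, finding an allocation that satisfies RRS and PO is $\mathcal{NP}$-hard.*

*Proof.* We reduce from Subset Sum, with positive integers $w_1,\dots,w_r$ and $B$. Let $W=1+B+\sum_jw_j$, and define
$$a_j=4^jW+w_j,\qquad a'_j=4^jW\qquad(j\in[r]),\qquad\quad a_0=B+\sum_{j=1}^r4^jW.$$
We claim that the answer is yes exactly when
$$a_0=\sum_{j=1}^r(x_ja_j+x'_ja'_j)\quad\text{for some }x_j,x'_j\in\{-1,0,1\}.\tag{3}$$

Given a subset that sums to $B$, let $x$ be its indicator vector and set $x'_j=1-x_j$. Conversely, (3) says that
$$W\sum_j4^j(x_j+x'_j-1)=B-\sum_jx_jw_j.$$
The right side has absolute value less than $W$, so both sides vanish. Every coefficient $x_j+x'_j-1$ has absolute value at most $3$, and the first non-zero one would have to be divisible by $4$. Hence $x_j+x'_j=1$ for all $j$. It follows that $x\in\{0,1\}^r$ and $\sum_jx_jw_j=B$.

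For each of the $2r+1$ numbers $a$ defined above, create two goods of *size* $2a$. Call the two goods for $a_0$ *special*. Write the total size as $2V$, and note that $V$ is even. Player 2 values every good at its size. Player 1 does too, except that she adds $1$ for each special good. The values of each player come in equal pairs, so $\mathrm{RRS}_1=V+1$ and $\mathrm{RRS}_2=V$.

In an RRS allocation, player 2 has size at least $V$, and player 1 has size at least $V-1$. All sizes are even, so both players have size exactly $V$. The utilities are therefore $(V+1,V)$ or $(V+2,V)$. The second vector is attainable exactly when some bundle of size $V$ contains both special goods. If such a bundle contains $1-x_j$ goods for $a_j$ and $1-x'_j$ goods for $a'_j$, this condition is precisely (3).

Hence an RRS and PO allocation gives both special goods to player 1 if and only if the answer is yes. ∎

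**Theorem 10.** *Fix $\alpha\in(3/4,1]$. For private goods division with an unbounded number of players, finding an allocation that satisfies $\alpha$-RRS and PO is $\mathcal{NP}$-hard, even if the utilities take only four fixed values.*

*Proof.* We reduce from 3-Dimensional Matching. An instance consists of disjoint sets $X,Y,Z$ of size $\ell$ and $r$ triples in $X\times Y\times Z$. We may assume that each $x\in X$ lies in $r_x\ge1$ triples. Build the following problem.

- For each $x\in X$, create $2r_x-1$ goods of *type* $x$ and size $2$.
- For each element of $Y\cup Z$, create one good of size $1$.
- For each triple $(x,y,z)$, create a player who *likes* the goods of type $x$ and the goods $y$ and $z$.
- Create $r-\ell$ further players. For each, create four new goods of size $1$, which are the only goods she likes.

There are $n=2r-\ell$ players, $n$ goods of size $2$, and $2n$ goods of size $1$. Fix a rational $\rho<1$ with $4\alpha\rho>3$. A player values a good at its size if she likes it, and at $\rho$ times its size otherwise.

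Every round robin share is at least $\rho(2+1+1)=4\rho$. So every bundle in an $\alpha$-RRS allocation has size greater than $3$. The total size is $4n$, so every bundle has size exactly $4$, and every utility is at most $4$.

We claim that all players can receive utility $4$ exactly when a perfect matching exists. Given a matching, each player of a matched triple takes one good of her type and her two small goods. Each player of an unmatched triple takes two goods of her type. The further players take the goods they like.

Conversely, if everyone has utility $4$, then every good goes to a player who likes it. A triple player then holds either two goods of her type, or one such good and both of her small goods. There are $2r_x-1$ goods of type $x$, so exactly one player of each type is of the second kind. Their triples form a perfect matching.

Thus an $\alpha$-RRS and PO allocation gives everyone utility $4$ if and only if a perfect matching exists. ∎

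## 5 Discussion

For a fixed number of players, exact efficiency can be added to any attainable share guarantee at an arbitrarily small loss. Weighted welfare maximization cannot do this alone, but it needs to be overruled on only a bounded number of issues.

Our worst-case bounds are far from practical. The running time is exponential in a power of $1/\varepsilon$ and doubly exponential in $n$. Theorem 9 rules out a running time polynomial in $\log(1/\varepsilon)$, unless $\mathcal P=\mathcal{NP}$. We do not know whether a running time polynomial in $1/\varepsilon$ is possible, even for two players.

We prove no polynomial time guarantee for an unbounded number of players. Theorem 10 excludes a general approximation scheme in that case, but leaves open the largest $\alpha$ for which $\alpha$-RRS and PO can be achieved efficiently for private goods.

Finally, Lemma 4 relies on the issues being independent. It would be interesting to find an analogue of copying when decisions are linked by a matroid or a budget. It would also be interesting to obtain a multiplicative guarantee for negative utilities, where Theorem 2 gives only an additive one.
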